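# Removing One Tree from a Random Forest with Many Classes Can Require Exponentially Many Nodes

Claude

*Autonomous unpublished manuscript*

**We study the number of nodes needed to express a random forest of $n$ trees by a forest of fewer trees. We assume that each tree votes for one class, that ties are broken in a fixed order, and that the number of classes may grow with $n$. We construct a forest with $\lfloor n/\log_2 n\rfloor$ classes and $n$ trees of $s=O(n^2)$ leaves each such that every equivalent forest of at most $n-1$ trees needs $s^{\Omega(n/\log n)}=2^{\Omega(n)}$ nodes. Since all $n$ trees can be merged into one with $s^n$ leaves, removing one tree can cost as much as removing all but one, up to a logarithmic factor in the exponent. We also give a bound that allows errors and nonnegative voting weights. For fixed $\delta,\epsilon>0$ and large $n$, there are a forest of the same kind with $n$ classes and an input distribution under which any weighted forest with $T\le n$ trees and at most $s^{n^{1-\delta}}$ nodes agrees with it with probability at most $T/n+\epsilon$.**

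## 1 Introduction

The number of trees is the most basic parameter of a random forest, and it is natural to ask what it contributes to representational power. For neural networks, the corresponding question about the number of layers has a strong answer: a deep network can be exponentially smaller than every shallow one (Telgarsky, 2015), even when the depths differ by one (Safran, 2026).

Kumano and Akutsu (2022) asked whether the number of trees gives a similar efficiency. They exhibited a two-class forest with $n$ trees and $O(n)$ nodes for which an equivalent forest with an odd number $T<n$ of trees needs $\Omega((2^n/\sqrt n)^{2/(T+1)})$ nodes, and they left open the search for nontrivial upper bounds. Their bound is polynomial once $T\ge n/\log_2 n$. It therefore leaves open the possibility that every forest can lose most of its trees at a small cost.

In this letter, we exclude this possibility in their general model, in which the set of classes is an arbitrary finite set. In that model no upper bound is much better than the trivial one, even for $T=n-1$. Our bounds need the number of classes to grow, and they give no information for two classes.

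Sections 2 and 3 contain related work and definitions. Section 4 reduces lower bounds on the number of nodes to lower bounds on the number of original votes that a new tree inspects. Section 5 treats exact representation. For $C$ classes with $C\log_2C\le n$, it gives forests of $n$ trees with $s$ leaves each, for arbitrarily large $s\ge C^2$, such that $n-1$ trees need $s^{\Omega(C)}$ nodes. It also covers the case in which agreement is required only on inputs decided by a given margin. Section 6 shows, for $n$ classes, that removing a constant fraction of the trees causes a constant error unless the number of nodes exceeds $s^{n^{1-\delta}}$, even if the votes carry nonnegative weights. Section 7 lists the remaining questions.

## 2 Related Work

Random forests were introduced in their present form by Breiman (2001). Their conversion to a single tree was studied by Vidal and Schiffer (2020) and by Komusiewicz, Kunz, Sommer, and Sorge (2023). Attaching the trees below one another always works, and an increase exponential in the number of trees can be necessary. Pruning and compression of ensembles are also studied in practice (Akkerman, Ferry, Guyard, & Vidal, 2026).

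Apart from Kumano and Akutsu (2022), the closest work is by Akutsu, Melkman, and Takasu (2023), who considered two classes. They showed that the majority of $n$ variables can be expressed by $n-2c$ trees of size $O(n^{c+1})$ for constant $c$. Thus, the example of Kumano and Akutsu cannot give a superpolynomial separation between neighboring numbers of trees. They also showed that a constant number of trees can be removed from any two-class forest at polynomial cost if a small error is allowed, and they asked whether the error can be avoided. Theorem 1 gives a negative answer to the multiclass version of this question.

A related problem is to compute the majority function by a majority of majority gates with small fan-in (Kulikov & Podolskii, 2019; Engels, Garg, Makino, & Rao, 2020). The idea of fixing a few voters and bounding the effect of changing one input is familiar from that literature. The voters there are threshold gates, whereas ours are arbitrary adaptive trees.

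We use several standard tools. Random restriction of a selector is used as in Krause and Pudlák (1997), and fixing the path of a tree is the usual certificate argument (Buhrman & de Wolf, 2002). Section 6 uses the convexity argument for complete partite hypergraphs (Erdős, 1964) and shifts multiplicities between vertices in the manner of Motzkin and Straus (1965). The observation that makes these tools effective here is that when many classes are nearly tied, a typical class receives few votes, so that all of its voters can be fixed at once.

## 3 Definitions

We write $[m]=\{1,\dots,m\}$ and $(m)_i=m(m-1)\cdots(m-i+1)$. The set of classes is $[C]$, where $C\ge2$.

### 3.1 Random Forests

A decision tree is a rooted binary tree in which each internal node compares one feature with a constant and each leaf is labeled with a class. The tree votes for the label of the leaf that the input reaches.

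**Definition 1** (Random Forest). *A random forest is a nonempty collection of decision trees together with an order on the classes. Its output is the first class, in this order, among those with the most votes. Its margin at an input is the difference between the largest and the second largest numbers of votes.*

The number of nodes of a forest is the total over its trees. We never require agreement on inputs where the given forest has margin 0.

**Definition 2** (Weighted Random Forest). *In a weighted random forest, each leaf also has a nonnegative weight, and each class $a$ has a real bias $\beta_a$. The score of $a$ is $\beta_a$ plus the total weight of the reached leaves labeled $a$. The output is the first class with the highest score.*

### 3.2 Selector Forests

The following forest is the example in all of our lower bounds. Let $\ell=\lceil\log_2C\rceil$, and fix a decision tree on $\{0,1\}^\ell$ with $C$ leaves that outputs every class on some input. We call it the decoder, and for each class we fix one string that is decoded to it.

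**Definition 3** (Selector Forest). *Let $M\ge2$ be a power of two. The input of $RF_{n,C,M}$ consists of $n$ blocks of Boolean features. Each block has an address of $\log_2M$ bits and $M$ cells of $\ell$ bits. The $i$th tree reads the address of block $i$ and applies the decoder to the addressed cell.*

Each of the $n$ trees has $s=MC$ leaves. If $M\ge\max(C,8)$, then

$$s\le (M/2)^3. \tag{3.1}$$

### 3.3 Query Forests

A *profile* is a vector $x\in[C]^n$, which we regard as the list of votes of the original trees. The *count* $N_a(x)$ is the number of positions holding class $a$. Class $a$ *wins $x$ by $\Delta$* if $N_a(x)\ge N_b(x)+\Delta$ for all $b\ne a$. Throughout, $\Delta$ is a positive integer. The profile obtained by writing $a$ in all positions of a set $A$ is denoted by $x[A\to a]$.

**Definition 4** (Query Forest). *A query tree is a $C$-ary tree whose internal nodes read one position of a profile and whose leaves are labeled with classes. No position is read twice on a path. Query forests and weighted query forests are defined as in definitions 1 and 2. The depth of a query forest is the largest depth of its trees. It is $\Delta$-correct if it outputs $a$ whenever $a$ wins by $\Delta$.*

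We write $V_a(x)$ for the number of query trees voting for $a$ on $x$, and $W_a(x)$ for the score of $a$ in the weighted case.

To *freeze* a tree at $x$ means to leave unchanged the positions that it reads on $x$. A frozen tree keeps its vote. Freezing $v$ trees of depth at most $D$ fixes at most $vD$ positions.

**Definition 5** (Gain). *The gain of position $j$ for class $a$ at $x$ is the number of trees that vote for $a$ on $x[\{j\}\to a]$ but not on $x$.*

## 4 Comparison of Random Forests and Query Forests

In this section, we show that a small forest on the inputs of $RF_{n,C,M}$ yields a shallow query forest.

A *random restriction* $\rho$ fixes all addresses and all nonaddressed cells independently and uniformly at random. For a profile $x$, let $\rho(x)$ be the input obtained by writing the string for $x_i$ in the addressed cell of block $i$, for each $i$. The $i$th tree of $RF_{n,C,M}$ votes for $x_i$ on $\rho(x)$.

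Any other decision tree can be evaluated on $\rho(x)$ by a query tree, which reads $x_i$ when it first needs a bit of the addressed cell of block $i$. In this way a forest $F$, weighted or not, gives a query forest $F_\rho$ with the same number of trees.

**Lemma 1.** *If $F$ has $Z$ nodes and $D\ge0$, then the depth of $F_\rho$ exceeds $D$ with probability at most $Z(M/2)^{-D}$.*

**Proof.** On Boolean inputs, a comparison either is constant or tests one bit, and we discard the constant ones. Fix a path from a root to a leaf. Let $Y_i=0$ if the path contradicts a bit fixed by $\rho$ in block $i$. Otherwise, let $Y_i=M/2$ if the path tests a bit of the addressed cell of block $i$, and $Y_i=1$ if it does not.

Suppose that the path tests bits in $t$ cells of block $i$. The addressed cell is one of them with probability $t/M$. Each tested cell that is not addressed agrees with the path with probability at most $1/2$. Hence,

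$$E[Y_i]\le 2^{-t}+\frac M2\cdot\frac tM\cdot2^{1-t}=(1+t)2^{-t}\le1. \tag{4.1}$$

The $Y_i$ are independent, so $E[\prod_iY_i]\le1$. If the path is consistent with $\rho$ and requires more than $D$ positions to be read, then $\prod_iY_i\ge(M/2)^D$. Markov's inequality and a union bound over the leaves complete the proof. □

## 5 The Number of Trees and Nodes in Exact Representation

The idea is easiest to state for $\Delta=1$. A forest with fewer than $n$ trees must give some class fewer votes than its count. We show that a shallow forest cannot make up this deficit as the count of that class grows, while a suitable rival does receive one vote per position. The deficient class can then win the profile and lose the vote.

In sections 5.1 and 5.2, we fix a $\Delta$-correct query forest with $T$ trees and depth $D$, and we assume

$$C\log_2C\le n,\qquad T\le n,\qquad 1\le D\le10^{-5}C/\Delta^2. \tag{5.1}$$

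After renaming the classes, ties are broken in favor of the smaller class. Thus, if $a$ wins $x$ by $\Delta$, then

$$V_a(x)\ge V_b(x)\ \text{ for all } b,\qquad V_a(x)>V_b(x)\ \text{ for all } b<a. \tag{5.2}$$

Let $K=\lceil n/C\rceil$, $h=13K\Delta$, and $k=600K\Delta^2$. Equation 5.1 gives

$$C\ge10^5,\qquad \log_2C\le K\le 2n/C,\qquad kD\le n/80. \tag{5.3}$$

### 5.1 Upper Bound of the Number of Votes

We first show that no class can receive many votes while all counts are small.

**Lemma 2.** *If all counts of $x$ are at most $k$, then $V_b(x)<3k/2$ for every class $b$.*

**Proof.** Suppose that $V_b(x)\ge3k/2$. Freeze $3k/2$ trees voting for $b$. Let $J$ be the set of frozen positions and $U=[n]\setminus J$. Then $|J|\le3kD/2$ and $|U|\ge0.98n$.

Call a class light if it occurs at most $k/2$ times on $J$. At most $3D\le C/2$ classes are not light. We form a multiset of $|U|$ classes by taking the light classes in turn and adding copies of each until its total count, including $J$, is $k$. We stop when $|U|$ copies have been added, which happens because $(C/2)(k/2)\ge n$.

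Let $k_c$ be the multiplicity of $c$ in this multiset. Call a light class full if its total count reaches $k$. Every full class has $k_c\ge k/2$, and there are at least $|U|/k-1\ge0.96n/k$ full classes.

Let $y$ agree with $x$ on $J$ and be a uniformly random arrangement of the multiset on $U$. Since there are at most $n$ votes, some full class $a$ satisfies

$$E[V_a(y)]\le1.05k. \tag{5.4}$$

Define $y'$ in the same way after replacing $\Delta$ copies of another full class by copies of $a$. Then $a$ wins $y'$ by $\Delta$, so we always have

$$V_a(y')\ge V_b(y')\ge3k/2. \tag{5.5}$$

We now compare $y$ and $y'$. Consider a leaf that is consistent with $x$ on $J$ and whose path finds class $c$ in exactly $i_c$ positions of $U$, for each $c$. The profile $y$ reaches it with probability

$$\frac{\prod_c(k_c)_{i_c}}{(|U|)_{\sum_ci_c}}. \tag{5.6}$$

When we pass to $y'$, only the factor for $a$ can increase. If $i_a\le K$, it increases by a factor of at most

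$$\frac{(k_a+\Delta)_{i_a}}{(k_a)_{i_a}}\le\left(1+\frac{\Delta}{k/2-K}\right)^K\le e^{1/299}<1.01. \tag{5.7}$$

On $y'$, each position of $U$ read by a tree holds $a$ with conditional probability at most $(k+\Delta)/(|U|-D)\le2k/n$. The tree therefore reaches a leaf with $i_a>K$ with probability at most

$$\binom DK\left(\frac{2k}n\right)^K\le2^{-K}\le\frac1C. \tag{5.8}$$

Summing over the leaves labeled $a$, we obtain $E[V_a(y')]\le1.01\cdot1.05k+K<3k/2$. This contradicts equation 5.5. □

Next, we show that the gains of many positions can be collected simultaneously.

**Lemma 3.** *Let $g$ and $m$ be positive integers. If at least $2gDm$ positions have gain at least $g$ for $a$ at $x$, then some set $A$ of $m$ positions satisfies $V_a(x[A\to a])\ge gm$.*

**Proof.** For each such position $j$, choose $g$ trees counted in its gain. Each of them reads $j$ on $x[\{j\}\to a]$. Draw an arc from $j$ to each other such position that one of these trees reads on $x[\{j\}\to a]$.

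All out-degrees are at most $g(D-1)$, so every nonempty subgraph has a vertex with at most $2g(D-1)$ neighbors. Repeatedly selecting such a vertex and deleting it with its neighbors gives an independent set $A$ of size $m$.

A tree chosen for $j\in A$ follows the same path on $x[A\to a]$ as on $x[\{j\}\to a]$. It votes for $a$, and $j$ is the only position of $A$ that it reads. In particular, the trees chosen for different elements of $A$ are different. □

**Lemma 4.** *If all counts of $x$ are at most $k/4$, then for each class $a$, fewer than $3kD$ positions have gain at least 2 for $a$ at $x$.*

**Proof.** Otherwise, lemma 3 with $g=2$ and $m=3k/4$ gives a profile in which all counts are at most $k$ and $a$ has at least $3k/2$ votes. This contradicts lemma 2. □

### 5.2 A Class with One Vote per Position

Call a class *early* if it is at most $C/2$ and *late* otherwise. An early class wins a tie against every late class.

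**Lemma 5.** *There are an early class $b$ and a profile $y$ such that all counts of $y$ are at most $h$, no early class other than $b$ occurs in $y$, and $V_b(y)\ge N_b(y)=h$.*

**Proof.** First, we construct a profile in which a late class has at least $4K$ votes. Call the late classes other than $C-1$ and $C$ fillers. There are at least $C/4$ of them, so there is a profile $x^0$ consisting of fillers with all counts at most $4K$.

Let $c_i=C$ for odd $i$ and $c_i=C-1$ for even $i$. For $i=1,\dots,8K$, we construct $x^i$ such that

$$N_{c_i}(x^i)=4K+i\Delta,\qquad V_{c_i}(x^i)\ge\lceil i/2\rceil. \tag{5.9}$$

At step $i$, release any previously frozen trees and freeze $\lceil(i-1)/2\rceil$ trees voting for $c_{i-1}$ on $x^{i-1}$. Then overwrite unfrozen filler positions by $c_i$ until its count is $4K+i\Delta$. At least $n-2h-4KD\ge h$ positions are available for this. Class $c_i$ wins $x^i$ by $\Delta$. By equation 5.2, it has at least as many votes as $c_{i-1}$, and strictly more when $i$ is odd. This proves equation 5.9.

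Let $x=x^{8K}$. All its counts are at most $12K\Delta\le h-\Delta$. Let $J$ be the set of positions read on $x$ by $4K$ trees voting for $c_{8K}$. Choose an early class $b$ with

$$V_b(x)\le n/\lfloor C/2\rfloor\le3K. \tag{5.10}$$

Next, we show that many positions have positive gain for $b$. Let $P$ be the set of positions outside $J$ with gain 0 for $b$ at $x$, and suppose that $p=|P|\ge n/2$.

For every $h$-subset $A$ of $P$, class $b$ wins $x[A\to b]$ by $\Delta$, and hence has at least $4K$ votes. At least $K$ of these come from trees that do not vote for $b$ on $x$. Such a tree reads at least one position of $A$. It cannot read exactly one, because that position would then have positive gain.

Let $\Lambda$ be the set of leaves labeled $b$ that are reached on $x[A\to b]$ for some $h$-subset $A$ of $P$ after reading at least two positions of $A$. Since $b$ does not occur in $x$, reaching a given leaf $\lambda\in\Lambda$ amounts to requiring that $i$ specified positions of $P$ are overwritten and $u$ specified positions of $P$ are not, where $2\le i\le h$ and $u\le D$. If a uniformly random $m$-subset of $P$ is overwritten, this has probability

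$$\pi_m(\lambda)=\frac{(m)_i\,(p-m)_u}{(p)_{i+u}}. \tag{5.11}$$

We have shown that $\sum_{\lambda\in\Lambda}\pi_h(\lambda)\ge K$. Moreover,

$$\frac{\pi_k(\lambda)}{\pi_h(\lambda)}\ge\left(\frac kh\right)^2\left(1-\frac{kD}{p-D}\right)\ge\frac{k^2}{2h^2}. \tag{5.12}$$

Thus, after a random $k$-subset of $P$ is overwritten, the expected number of votes for $b$ is at least

$$\frac{Kk^2}{2h^2}=\frac{600}{338}\,k>\frac{3k}2. \tag{5.13}$$

All counts of these profiles are at most $k$, which contradicts lemma 2.

Therefore, $p<n/2$, and at least $n/2-4KD\ge2Dh$ positions have positive gain for $b$ at $x$. Lemma 3 with $g=1$ and $m=h$ gives the required profile $y=x[A\to b]$. □

### 5.3 Lower Bound of the Number of Nodes

We can now use the assumption that some trees have been removed.

**Lemma 6.** *If $C\log_2C\le n$ and $T<n-(\Delta-1)C$, then every $\Delta$-correct query forest with $T$ trees has depth greater than $10^{-5}C/\Delta^2$.*

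**Proof.** The assumptions imply $\Delta\le n$. The profiles $(1,\dots,1)$ and $(2,\dots,2)$ therefore require different outputs, so the depth $D$ is at least 1. Suppose that $D\le10^{-5}C/\Delta^2$. Then equation 5.1 holds. Take $b$ and $y$ from lemma 5.

The late classes occupy $n-h$ positions of $y$ and receive at most $T-h$ votes. Since $n-T>(\Delta-1)C$, some late class $a$ satisfies

$$V_a(y)\le N_a(y)-\Delta. \tag{5.14}$$

Freeze $h$ trees voting for $b$ on $y$. We raise the count of $a$ to $h+\Delta$, one position at a time. At each step we overwrite an unfrozen position that does not hold $a$ and has gain at most 1 for $a$ at the current profile. Such a position exists: all counts stay at most $h+\Delta\le k/4$, so by lemma 4 the number of excluded positions is at most

$$hD+(h+\Delta)+3kD<n. \tag{5.15}$$

Each step preserves the inequality in equation 5.14. In the final profile, $a$ wins by $\Delta$ and has at most $h$ votes, whereas $b$ has at least $h$ votes. Since $b<a$, this contradicts equation 5.2. □

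**Theorem 1.** *Let $C\log_2C\le n$ and $T<n-(\Delta-1)C$. Any random forest with $T$ trees that agrees with $RF_{n,C,M}$ on all Boolean inputs where the latter has margin at least $\Delta$ has at least*

$$(M/2)^{10^{-5}C/\Delta^2} \tag{5.16}$$

*nodes. In particular, any equivalent forest with at most $n-1$ trees has at least $(M/2)^{10^{-5}C}$ nodes.*

**Proof.** Let $F$ be such a forest. Then $F_\rho$ is $\Delta$-correct for every $\rho$. If $F$ had fewer nodes than stated, lemma 1 would give a restriction $\rho$ for which $F_\rho$ has depth at most $10^{-5}C/\Delta^2$. This contradicts lemma 6. □

When $M\ge\max(C,8)$, equation 3.1 turns the last bound into $s^{\Omega(C)}$. Taking $C$ large gives the following separation.

**Corollary 1.** *Let $n$ be sufficiently large, $C=\lfloor n/\log_2n\rfloor$, and $M\ge C$. For every $1\le T<n$, the smallest forest with $T$ trees that is equivalent to $RF_{n,C,M}$ has between $s^{\Omega(n/\log n)}$ and $2Ts^n$ nodes. If $M<2C$, then $RF_{n,C,M}$ has $O(n^3)$ nodes and the lower bound is $2^{\Omega(n)}$.*

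**Proof.** The lower bounds follow from theorem 1, equation 3.1, and $s\ge C^2$. For the upper bound, attach the $n$ trees below one another, label each of the at most $s^n$ leaves with the output of the forest, and take $T$ copies. □

The cost does not come only from inputs decided by one vote. For $\Delta\le n^{1/4}$, take $C=\lfloor n/(\Delta\log_2n)\rfloor$ and $M\ge C$. Then removing $n/\log_2n$ or more trees requires $s^{\Omega(n/(\Delta^3\log n))}$ nodes, even if all inputs with margin below $\Delta$ are ignored.

## 6 The Number of Trees and Nodes in Approximate Representation

The proof in section 5 uses the fact that numbers of votes are integers, and it finds only one misclassified input. In this section, we give a different argument that allows weights and bounds the probability of agreement.

### 6.1 Polynomials with Nonnegative Coefficients

The score of a class will turn out to behave like a polynomial with at most one monomial per voter. The next lemma shows that such a polynomial needs almost $k$ monomials to separate $k+1$ positions from $k$ positions.

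**Lemma 7.** *Let $k\ge r\ge2$. Let $Q$ be a multilinear polynomial in $k+1$ variables with degree at most $r$, nonnegative coefficients, and no constant term. Suppose that $Q(u)<Q(\mathbf 1)$ for every nonnegative integer vector $u$ whose entries sum to $k$, where $\mathbf 1=(1,\dots,1)$. Then $Q$ has at least $k-32r^3$ monomials.*

**Proof.** Let $g_i$ be the sum of the coefficients of the monomials containing $u_i$, and let $g=g_{i^*}$ be the largest of these sums. Since $Q(\mathbf 1)>0$, we have $g>0$.

Suppose that two indices $i,i'$ satisfy $g_i,g_{i'}<g/4$. Set $u_i=u_{i'}=0$, $u_{i^*}=2$, and all other entries to 1. The entries sum to $k$, and

$$Q(u)\ge Q(\mathbf 1)+g-2(g_i+g_{i'})>Q(\mathbf 1), \tag{6.1}$$

a contradiction. Hence, at least $k$ indices have $g_i\ge g/4$.

Consider a monomial of degree at least 2 with coefficient $c$. Distribute the sum $k$ among its variables so that each receives at least $\lfloor k/r\rfloor\ge k/(2r)$. This gives

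$$c\left(\frac k{2r}\right)^2<Q(\mathbf 1)\le2kg, \tag{6.2}$$

so $c<8r^2g/k$. Consequently, if $g_i\ge g/4$ and $u_i$ is not itself a monomial of $Q$, then $u_i$ occurs in more than $k/(32r^2)$ monomials.

We may assume that $Q$ has at most $k$ monomials. They contain at most $rk$ occurrences of variables, so there are at most $32r^3$ such indices. Thus, at least $k-32r^3$ variables are themselves monomials of $Q$. □

### 6.2 Random Profiles

Fix $0<\delta<1$, let $r=\lceil1/\delta\rceil$, and fix an integer $k>32r^3$. In contrast to section 5, $k$ is now a constant. Let $C=n$ and $q=\lfloor n/(k+1)\rfloor$.

We consider a weighted query forest with $T\le n$ trees and depth $D\le n^{1-\delta}$. All asymptotic estimates are for $n\to\infty$ and are uniform over these forests. As there are finitely many profiles, a small change of the biases removes all ties without changing any output. We assume that this has been done.

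Choose $a\in[q]$ uniformly at random, and place the other $q-1$ classes of $[q]$ on uniformly random disjoint sets of $k$ positions each. Let $P$ be the set of remaining positions, so that $p=|P|\ge n/(k+1)+k$. Give each $j\in P$ the class $q+\lceil j/2\rceil$, and call the resulting profile $x$. For $A\subseteq P$, write $x_A=x[A\to a]$. Unless stated otherwise, probabilities and expectations include the choice of $(a,x)$.

If $A$ is a uniformly random $(k+1)$-subset of $P$, then $a$ wins $x_A$ by 1. We denote the distribution of this profile by $\mu$.

If $A$ is a uniformly random $k$-subset of $P$, then all classes of $[q]$ are placed in the same way, so $x_A$ is independent of $a$. In particular, in this case,

$$E[V_a(x_A)]\le T/q=O(1). \tag{6.3}$$

For $S\subseteq P$, an *$S$-voter* is a tree that, on $x_S$, reads every position of $S$ and votes for $a$. Let $e(S)$ be the number of $S$-voters, and let $w(S)$ be the total weight of the leaves that they reach on $x_S$. Let $e_i=E[e(S)]$ for a uniformly random $i$-subset $S$, and let $L=\lceil n^{\delta/2}\rceil$.

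We call $A\subseteq P$ *regular* if the following hold:

1. For every $S\subseteq A$, no $S$-voter reads a position of $A\setminus S$ on $x_S$.
2. For every $S\subseteq A$ with $|S|>r$, we have $e(S)=0$.
3. $\sum_{S\subseteq A}e(S)\le L$.

Subsets of regular sets are regular. For any $A$, the trees that vote for $a$ on $x_A$ and read exactly the part $S$ of $A$ are the $S$-voters whose paths avoid $A\setminus S$. Thus, for regular $A$,

$$V_a(x_A)=\sum_{S\subseteq A}e(S),\qquad W_a(x_A)=\beta_a+\sum_{S\subseteq A}w(S). \tag{6.4}$$

**Lemma 8.** *We have $\sum_{i=0}^r\binom kie_i\le(1+o(1))T/q$. For each fixed $m$, a uniformly random $m$-subset of $P$ is regular with probability $1-o(1)$.*

**Proof.** Extend a set $S$ to a uniformly random $m$-subset $A$. The path of a given $S$-voter meets $A\setminus S$ with probability at most $mD/(p-m)=o(1)$. For $m=k$, it follows that

$$E[V_a(x_A)]\ge(1-o(1))\sum_{i=0}^r\binom kie_i. \tag{6.5}$$

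Together with equation 6.3, this proves the first assertion and shows that $e_i=O(1)$ for $i\le r$.

For a random $i$-subset $S$, each position read by a tree on $x_S$ belongs to $S$ with conditional probability at most $i/(p-D)$. Hence, for fixed $i>r$,

$$e_i\le T\binom Di\left(\frac i{p-D}\right)^i=O(n^{1-\delta i})=o(1). \tag{6.6}$$

For a random $m$-subset $A$, condition 2 therefore fails with probability $o(1)$, and $E[\sum_{S\subseteq A}e(S)]=O(1)$. Condition 3 fails with probability $O(1/L)$. The expected number of pairs of a set and a voter that violate condition 1 is $O(1)\cdot mD/(p-m)=o(1)$. □

Next, we find a threshold that the score of $a$ must usually exceed in order to win, but rarely exceeds with only $k$ positions.

**Lemma 9.** *There is a number $\theta$, depending only on $(a,x)$ and the forest, with the following properties.*

*(a) For a random $(k+1)$-subset $A$, the probability that the forest outputs $a$ on $x_A$ and $W_a(x_A)\le\theta$ is $o(1)$.*

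*(b) For a random $k$-subset $A$, the probability that $W_a(x_A)>\theta$ is $o(1)$.*

**Proof.** Let $\widetilde W_c(y)$ be $\beta_c$ plus the sum of the $L$ largest weights of votes for $c$ on $y$, or of all of them if there are fewer than $L$. Because weights are nonnegative, $\widetilde W_c\le W_c$, and freezing the corresponding trees prevents $\widetilde W_c$ from decreasing. This fixes at most $LD=o(n)$ positions. Let

$$\theta=\max_{c\ne a}\widetilde W_c(x). \tag{6.7}$$

With probability $1-o(1)$, a random $(k+1)$-subset $A$ avoids the positions fixed for a maximizing class. That class then has score at least $\theta$ on $x_A$. Since there are no ties, part a follows.

For part b, let $y=x_A$ for a random $k$-subset $A$. Choose, as a function of $y$ alone, a class $c$ maximizing $\widetilde W_c(y)$ and the corresponding set $J$ of at most $LD$ positions. Since $a$ is uniform on $[q]$ and independent of $y$, with probability at least $1-(1+LD)/q=1-o(1)$ we have $a\ne c$ and $a$ does not occur on $J$. Then $x$ and $y$ agree on $J$, so

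$$\theta\ge\widetilde W_c(x)\ge\widetilde W_c(y)\ge\widetilde W_a(y). \tag{6.8}$$

The last term equals $W_a(y)$ when $A$ is regular. Lemma 8 completes the proof. □

We now show that exceeding this threshold takes almost $k$ voters, whatever their weights are.

**Lemma 10.** *For a random $(k+1)$-subset $A$, the probability that $A$ is regular, $W_a(x_A)>\theta$, and $V_a(x_A)<k-32r^3$ is $o(1)$.*

**Proof.** Call a tuple $(j_1,\dots,j_{k+1})\in P^{k+1}$ bad if its entries are distinct and form a set with these three properties. Its type is the family of nonempty sets $I\subseteq[k+1]$ such that $e(\{j_i:i\in I\})>0$. The type of a bad tuple has fewer than $k-32r^3$ members, each of size at most $r$.

Independent uniform entries are distinct with probability $1-o(1)$, and the number of types is constant. It therefore suffices to fix such a family $\mathcal H$ and prove that the probability $\pi$ that a uniform tuple is bad of type $\mathcal H$ is $o(1)$.

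Given $(a,x)$, draw an array with $k+1$ rows and $k$ columns of independent uniform elements of $P$. A transversal takes one entry from each row. Let $\mathcal E$ be the event that every transversal is bad of type $\mathcal H$. We have

$$\Pr[\mathcal E]\ge\pi^{k^{k+1}}. \tag{6.9}$$

To see this, start with one entry per row and enlarge the rows one at a time. Conditional on $(a,x)$ and the other rows, replacing one entry by $k$ independent entries raises the probability to its $k$th power. By Jensen's inequality, the new unconditional probability is at least the $k$th power of the old one.

Let $\mathcal G$ be the event that the entries of the array are distinct, form a regular set, and satisfy $W_a(x_B)\le\theta$ for every $k$-subset $B$ of them. By lemma 8, lemma 9b, and a union bound over constantly many subsets, $\Pr[\mathcal G]=1-o(1)$.

Suppose that both $\mathcal E$ and $\mathcal G$ occur. For nonempty $I\subseteq[k+1]$, let $c_I$ be the average of $w(S)$ over all sets $S$ consisting of one entry from each row in $I$. Then $c_I=0$ unless $I\in\mathcal H$. Define

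$$Q(u)=\sum_{I\in\mathcal H}c_I\prod_{i\in I}u_i,\qquad\theta'=\theta-\beta_a-w(\emptyset). \tag{6.10}$$

Averaging equation 6.4 over the transversals gives $Q(\mathbf 1)>\theta'$.

Let $u$ be a nonnegative integer vector with sum $k$, and form $B$ by choosing $u_i$ distinct entries of row $i$ uniformly at random, independently for each $i$. For each $I$, the set $B$ has $\prod_{i\in I}u_i$ subsets consisting of one entry from each row in $I$, and their expected total weight is $c_I\prod_{i\in I}u_i$. All other subsets have nonnegative weight. Equation 6.4 and the event $\mathcal G$ thus give $Q(u)\le\theta'$.

Hence, $Q$ satisfies the assumptions of lemma 7 but has fewer than $k-32r^3$ monomials, a contradiction. It follows that $\Pr[\mathcal E]=o(1)$, and $\pi=o(1)$ by equation 6.9. □

### 6.3 Upper Bound of the Probability of Agreement

Counting the votes for the winner now gives our second main result.

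**Theorem 2.** *Fix $\delta,\epsilon\in(0,1)$. For all sufficiently large $n$ and every power of two $M\ge n$, there is a distribution on Boolean inputs at which $RF_{n,n,M}$ has positive margin such that the following holds, where $s=Mn$. Every weighted random forest with nonnegative weights, $T\le n$ trees, and at most $s^{n^{1-\delta}}$ nodes agrees with $RF_{n,n,M}$ with probability at most $T/n+\epsilon$.*

**Proof.** We apply section 6.2 with $\delta/2$ in place of $\delta$, and we choose $k>32r^3$ so large that

$$\frac{(k+1)^2}{(k+1-r)(k-32r^3)}\le1+\frac\epsilon2. \tag{6.11}$$

First, consider a weighted query forest with $T$ trees and depth at most $n^{1-\delta/2}$ that outputs the winner with probability $\alpha$ under $\mu$. By lemmas 8, 9a, and 10, with probability at least $\alpha-o(1)$, a random $(k+1)$-subset $A$ is regular and satisfies $V_a(x_A)\ge k-32r^3$. Equation 6.4 and lemma 8 give

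$$(\alpha-o(1))(k-32r^3)\le\sum_{i=0}^r\binom{k+1}ie_i\le\frac{k+1}{k+1-r}\,(1+o(1))\frac Tq. \tag{6.12}$$

Since $q=(1-o(1))n/(k+1)$, we obtain $\alpha\le T/n+\epsilon/2+o(1)$.

Now let the input be $\rho(y)$, where $\rho$ is a random restriction and $y$ is drawn independently from $\mu$. On this input, $RF_{n,n,M}$ has margin 1 and outputs the winner of $y$. Let $F$ be a forest as in the statement. By lemma 1 and equation 3.1, the depth of $F_\rho$ exceeds $n^{1-\delta/2}$ with probability at most

$$(M/2)^{3n^{1-\delta}-n^{1-\delta/2}}=o(1), \tag{6.13}$$

uniformly in $M$. For every other $\rho$, the bound on $\alpha$ applies to $F_\rho$. The probability of agreement is therefore at most $T/n+\epsilon/2+o(1)$, which is at most $T/n+\epsilon$ for large $n$. □

## 7 Conclusion

We have shown that when the number of classes may grow, a single additional tree can make a random forest exponentially smaller. With about $n/\log_2n$ classes and trees of $s\ge n^2$ leaves, the worst-case cost of expressing $n$ trees by $T$ trees is $s^{n^{1-o(1)}}$ for every $T<n$. With $n$ classes, a similar cost is needed to remove a constant fraction of the trees with small error, even if nonnegative weights are allowed.

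It is essential that each tree vote for one class. If a leaf may hold a vector of class scores, merging the trees in groups gives $T$ trees with at most $s^{\lceil n/T\rceil}$ leaves each. Corollary 1 therefore also separates these two ways of combining trees: the same function needs only $\lceil n/2\rceil$ trees of polynomial size when score vectors are added, but exponentially many nodes when $n-1$ trees vote.

Three questions are not settled here. The first is the exact cost for a fixed number of classes, including the two-class question of Akutsu et al. (2023), where theorem 1 gives only a polynomial bound. The second is whether the logarithmic gap in the exponent of corollary 1 can be closed. The third is whether theorem 1, which concerns the removal of a single tree, extends to weighted forests.
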